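\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\aff}{\mathrm{aff}}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The price of a concave direction in quadratic optimization with box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of $x\T Qx+c\T x$ over a box in $\R^n$ when the quadratic form has a fixed indefinite signature $(p,q)$. The problem is polynomially solvable, but the known exponent grows with $q$, although only the $p$ positive eigenvalues make the problem nonconvex. We ask how much a concave direction has to cost. The answer is exactly one factor of $n$, even when $p=1$. The largest possible number of strict local maximizers is $\Theta(n^{p+q})$, the problem can be solved with $O(n^{p+q}\log n)$ operations in linear memory, and the exponent cannot be lowered unless the Strong Exponential Time Hypothesis fails. Without a linear term, the exponent is $p+q-1$. Under the same hypothesis, the exponent $2r-1$ of Hlad\'{\i}k, \v{C}ern\'y and Rada for nonsymmetric matrices of rank $r\ge2$ is therefore optimal, and the optimal exponent with a linear term is $2r$.
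\end{abstract}

\section{Introduction}

\paragraph{The problem.}
Let $C=\{x\in\R^n\mid \ux\le x\le\ox\}$ be a box. Our subject is the problem
\begin{equation}\label{eq:basic}
\max_{x\in C}\ f(x),\qquad f(x)=x\T Qx+c\T x,
\end{equation}
with rational data. Its \emph{signature} $(p,q)$ gives the numbers of positive and negative eigenvalues of $Q+Q\T$. We speak of $p$ convex and $q$ concave directions, and we put $d=p+q$. Constants in the $O$-notation may depend on $d$.

Unless stated otherwise, the form is given by $O(n)$ numbers as
\begin{equation}\label{eq:factored}
x\T Qx=(Gx)\T W(Gx),
\end{equation}
where $G\in\Q^{d\times n}$ has rank $d$ and $W$ is symmetric and nonsingular. Conversion between $Q$ and \eqref{eq:factored} takes $O(n^2)$ arithmetic operations.

\paragraph{The role of the signature and our contribution.}
Hlad\'{\i}k, \v{C}ern\'y and Rada \cite{HCR} solve \eqref{eq:basic} by inspecting the faces of a zonotope. For a possibly nonsymmetric $Q$ of rank $r$, they give a bound of $O(n^{2r-1})$ linear programs if $c=0$, and of $O(n^{2r+1})$ in general. They also prove that the least rank of a matrix representing the form is $\max(p,q)$.

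These results treat $p$ and $q$ alike, while the problem does not. If $p=0$, it is polynomially solvable for unbounded $q$ \cite{KTK}. If $p$ is fixed, it has a fully polynomial approximation scheme, again for unbounded $q$ \cite{Vav,DP}. If $p=1$, it amounts to a one-parameter family of convex programs. So it is natural to ask: \emph{does $q$ belong in the exponent at all, and if so, with what coefficient?}

We show that a concave direction costs exactly as much as a convex one. Fix any $p,q\ge1$ and set
\begin{equation}\label{eq:k}
k=\begin{cases}
p+q&\text{if a linear term is allowed,}\\
p+q-1&\text{if $c=0$ is required.}
\end{cases}
\end{equation}
\begin{itemize}
\item The largest number of strict local maximizers is $\Theta(n^k)$. With a linear term, that many can be global maximizers (Theorems~\ref{th:count} and~\ref{th:alg}).
\item The problem can be solved with $O(n^k\log n)$ arithmetic operations while storing $O(n)$ numbers (Theorem~\ref{th:alg}).
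\item For $k\ge2$ and $\varepsilon>0$, it cannot be solved in time $O(n^{k-\varepsilon})$ unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem~\ref{th:seth}).
\end{itemize}
The first two statements are unconditional. The main work is in the lower bounds. Both come from one construction, which lets a form of \emph{any} signature with $p\ge1$ search a $d$-dimensional grid. The signature $(r,r)$ gives the optimal exponents in terms of the rank (Corollary~\ref{cor:rank}). The algorithm also answers the question about memory raised in \cite{HCR}.

\paragraph{Related work.}
Zonotopes were first used for the positive semidefinite case \cite{AFLS,FFL}. That case is W[1]-hard with the rank as the parameter \cite{DJ}. There the growing parameter is $p$, so the result does not concern concave directions.

Pardalos and Vavasis \cite{PV} proved that one convex direction makes quadratic maximization NP-hard; see also Matsui \cite{Mat}. Chen and Xia \cite{CX} recently gave a direct proof for boxes. From these papers we take the idea of a single square with geometrically growing weights, whose cross terms are carried by auxiliary variables. The reduction in \cite{CX} spends about one concave direction per binary choice, which is compatible with a running time of $2^{O(q)}$ times a fixed polynomial. In our construction one concave direction pays for a choice among $\Omega(n)$ values, and the constraints of the encoded problem cost no rank. We know of no earlier lower bound that puts $q$ in the exponent of $n$ for fixed $p$.

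Two further tools are borrowed. Secants of a parabola are a known way to force discrete values; see, e.g., \cite{AH,Her}. Encoding truth assignments by residues modulo primes goes back to Stockmeyer and Meyer \cite{SM}.

\section{The construction}\label{sec:construction}

In this section $p\ge1$ and $q\ge0$; the value $q=0$ is needed later to remove the linear term. Objective functions may contain an additive constant. A quadratic form and its symmetric matrix are denoted by the same letter. The symbol $\aff$ stands for an affine function of the box variables, possibly a different one at each occurrence.

We simulate the following discrete problem. Let $D\ge2$ and $[D]=\{1,\dots,D\}$. Let $a_1,\dots,a_m\in\Z^d$ be nonzero vectors, where $m=0$ is allowed. For each $t$, let $\varphi_t$ be an integer-valued function, given by a table, on the integers of absolute value at most $\|a_t\|_1D$. The task is to maximize
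\begin{equation}\label{eq:grid}
\Phi(i)=\sum_{t=1}^m\varphi_t(a_t\T i),\qquad i\in[D]^d.
\end{equation}
Let $A$ be the matrix with rows $a_t\T$, and put
\[
\alpha=1+\sum_t\|a_t\|_1,\qquad F=1+\sum_t\max|\varphi_t|.
\]
We may assume that $A\T A$ is diagonal. To achieve this, replace each $a_t$ by the $2^d$ vectors obtained from all sign changes of its entries, and give the zero function to all but the original one. This preserves $\Phi$ and $F$, and multiplies $\alpha$ by at most $2^d$. The diagonal entries $\gamma_j$ of $A\T A$ satisfy $0\le\gamma_j\le\alpha^2$.

The following consequence of the law of inertia will control the rank.

\begin{observation}\label{obs:inertia}
Let $N$ be a quadratic form that is positive definite on a subspace of codimension $q$. Let $B$ be a matrix such that $K=B\T NB$ is nonsingular and has $q$ negative eigenvalues. For a vector $z$, put $y=K^{-1}B\T Nz$. Then
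\[
N(z)-K(y)=N(z-By)\ge0,
\]
and this quantity is zero if and only if $z$ is in the range of $B$.
\end{observation}

\begin{proof}
The vector $e=z-By$ satisfies $B\T Ne=0$, which gives the identity. If $z$ is in the range of $B$, then $e=0$. Otherwise $e$ is outside this range. Let $Y$ be a $q$-dimensional space on which $K$ is negative definite. If $N(e)\le0$, then $N$ is nonpositive on the $(q+1)$-dimensional space spanned by $e$ and $BY$. This space meets every subspace of codimension $q$ nontrivially, contrary to the assumption.
\end{proof}

The construction has four steps:
\begin{enumerate}
\item encoding the integers $i_j$ and $a_t\T i$ by box variables with nonnegative penalties,
\item choosing linear relations under which the penalties have the required signature,
\item enforcing these relations by a term that lowers the rank to $d$, and
\item inserting the tables $\varphi_t$.
\end{enumerate}
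The outcome is stated in Section~\ref{sec:instance}.

\subsection{Encoding integers}

A \emph{counter} with integer range $[a,b]$, $a<b$, consists of variables $u_{a+1},\dots,u_b\in[0,1]$. Its \emph{value} and its \emph{penalty} are
\[
U=a+\sum_hu_h,\qquad P(u)=a^2+\sum_h(2h-1)u_h-U^2.
\]
For an integer $i\in[a,b]$, the \emph{state} $u(i)$ has $u_h=1$ for $h\le i$ and $u_h=0$ for $h>i$. Its value is $i$ and its penalty is zero.

\begin{observation}\label{obs:counter}
If $i$ is an integer nearest to $U$, then $P(u)\ge\frac12\|u-u(i)\|_1$.
\end{observation}

\begin{proof}
Expansion around $u(i)$ gives
\[
P(u)=\sum_h(2h-1-2i)\bigl(u_h-u_h(i)\bigr)-(U-i)^2.
\]
The $h$th summand is at least $|u_h-u_h(i)|$. Moreover, $(U-i)^2\le\frac12|U-i|\le\frac12\|u-u(i)\|_1$.
\end{proof}

A counter with range $[1,D]$ may be equipped with a \emph{slider}, which consists of further variables $s_1,\dots,s_D\in[0,1]$. Its \emph{offset} and its penalty are
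\[
\xi=1+\sum_ls_l-U,\qquad
R(u,s)=\sum_{h\le l}s_l(1-u_h)+\sum_{h>l}u_h(1-s_l),
\]
where $h\in\{2,\dots,D\}$ and $l\in[D]$. Clearly $R\ge0$ on the box. Every product $u_hs_l$ occurs exactly once, so
\begin{equation}\label{eq:R}
R(u,s)=\aff-U^2-U\xi .
\end{equation}
When the counter is in state $i$, we have
\begin{equation}\label{eq:Rstate}
R(u(i),s)=\sum_{l>i}(l-i)s_l+\sum_{l<i}(i-l)(1-s_l).
\end{equation}
This vanishes if and only if $s_l=1$ for $l<i$ and $s_l=0$ for $l>i$. The variable $s_i$ then remains free, and $\xi=s_i$. Thus a slider lets a linear term pay for the product of an integer $U$ and a real number $\xi\in[0,1]$.

Our vector $x\in[0,1]^n$ consists of
\begin{itemize}
\item counters $u^1,\dots,u^d$ with range $[1,D]$ and values $U_1,\dots,U_d$,
\item sliders $s^j$ on the counters $u^j$ with $j>p$, with offsets $\xi_j$, and
\item counters $v^1,\dots,v^m$ with ranges $[-\|a_t\|_1D,\|a_t\|_1D]$ and values $V_1,\dots,V_m$.
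\end{itemize}
Hence $n\le2(d+\alpha-1)D$. We collect the values and offsets in $z=(U,\xi,V)\in\R^{d+q+m}$. As a map on $\R^n$, $x\mapsto z$ is affine and surjective.

\subsection{Fixing the signature}

Put $\eta_j=\alpha(9dD)^{j-1}$ and define a form on $\R^d$ by
\begin{equation}\label{eq:K}
K(y)=\sum_{j<p}(2\eta_jy_j)^2+\Bigl(2\sum_{j\ge p}\eta_jy_j\Bigr)^2-\sum_{j>p}(\eta_jy_j)^2 .
\end{equation}
The $d$ linear forms in \eqref{eq:K} are independent, so $K$ has signature $(p,q)$. Its diagonal entries $K_{jj}$ are $4\eta_j^2$ or $3\eta_j^2$. Therefore the weights
\[
w_j=K_{jj}-\gamma_j
\]
satisfy $w_j\ge2\eta_j^2\ge2\alpha^2$. For $j>p$, define the linear function
\[
\mu_j(y)=\frac{16\eta_j}{w_j}\sum_{p\le l<j}\eta_ly_l .
\]
The off-diagonal terms of $K(y)$ are $8\eta_l\eta_jy_ly_j$ for $p\le l<j$. Consequently
\begin{equation}\label{eq:Ksplit}
K(y)=\sum_jw_jy_j^2+\frac12\sum_{j>p}w_jy_j\mu_j(y)+\|Ay\|_2^2 .
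\end{equation}
On the grid, the values of $\mu_j$ fit into a slider:
\begin{equation}\label{eq:range}
0<\mu_j(i)\le\frac{8}{\eta_j}\,dD\,\eta_{j-1}=\frac89\qquad\text{for } i\in[D]^d .
\end{equation}
The relations that we want to impose are $\xi=\mu(U)$ and $V=AU$. They say that $z$ is in the range of the linear map $By=(y,\mu(y),Ay)$.

\subsection{Lowering the rank}

Consider the function
\begin{equation}\label{eq:Psi0}
\begin{split}
\Psi_0(x)={}&\sum_{j\le p}w_jP(u^j)+\sum_{j>p}\frac{w_j}{2}\bigl(P(u^j)+R(u^j,s^j)\bigr)\\
&+\sum_tP(v^t)+\frac14\|V-AU\|_2^2 .
\end{split}
\end{equation}
All its terms are nonnegative on the box. By \eqref{eq:R} and the definition of $P$, we have $\Psi_0=\aff-N(z)$, where
\[
N(z)=\sum_jw_jU_j^2+\frac12\sum_{j>p}w_jU_j\xi_j+\|V\|_2^2-\frac14\|V-AU\|_2^2 .
\]
The rank of $N$ is far too large, but Observation~\ref{obs:inertia} applies to it. Indeed, $B\T NB=K$ by \eqref{eq:Ksplit}. The subspace $\xi=0$ has codimension $q$, and $N$ is positive definite on it, because there the inequality $\|V-AU\|_2^2\le2\|V\|_2^2+2\|AU\|_2^2$ gives
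\[
N(z)\ge\sum_j\Bigl(w_j-\frac{\gamma_j}{2}\Bigr)U_j^2+\frac12\|V\|_2^2 .
\]
So put $y(x)=K^{-1}B\T Nz$ and
\begin{equation}\label{eq:Psi}
\Psi(x)=\Psi_0(x)+N\bigl(z-By(x)\bigr)=\aff-K\bigl(y(x)\bigr).
\end{equation}
The added term is nonnegative and vanishes exactly when our relations hold. At the same time, it cancels all of $N$ except a form of rank $d$.

For $i\in[D]^d$, let $x(i)$ be the following point. The counter $u^j$ is in state $i_j$, the counter $v^t$ is in state $a_t\T i$, and
\[
s^j=(1,\dots,1,\mu_j(i),0,\dots,0),
\]
with $\mu_j(i)$ in position $i_j$. By \eqref{eq:range}, $x(i)\in[0,1]^n$.

\begin{observation}\label{obs:zeros}
The function $\Psi$ is nonnegative on $[0,1]^n$. Its zeros there are exactly the $D^d$ points $x(i)$.
\end{observation}

\begin{proof}
We have $\Psi(x)=0$ if and only if all the nonnegative terms vanish. By Observation~\ref{obs:counter}, the terms $P$ vanish exactly when every counter is in a state; let $U=i$. By \eqref{eq:Rstate}, the terms $R$ then vanish exactly when the sliders agree with $x(i)$ outside the positions $i_j$. The remaining terms vanish exactly when $\xi=\mu(i)$ and $V=Ai$.
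\end{proof}

For example, let $p=q=1$ and $m=0$, and write $\eta=18D$. Then
\[
-\Psi=\aff+4(U_1+\eta U_2)^2-\bigl(4U_1+\eta U_2-\tfrac34\eta\,\xi_2\bigr)^2 .
\]
This function of $3D-2$ variables has rank two and exactly $D^2$ maximizers on the unit cube.

\subsection{Inserting the tables}

Any function of the state of a counter extends to an affine function of its variables. We use
\[
\Lambda(x)=\sum_t\Bigl(\varphi_t(-\|a_t\|_1D)+\sum_h\bigl(\varphi_t(h)-\varphi_t(h-1)\bigr)v^t_h\Bigr).
\]
If each $v^t$ is in a state $\hat V_t$, then $\Lambda=\sum_t\varphi_t(\hat V_t)$. The coefficients of the variables in $\Lambda$ have absolute value at most $2F$. The objective function is
\begin{equation}\label{eq:f}
f(x)=\Lambda(x)-(7\alpha F)^2\,\Psi(x).
\end{equation}

\subsection{The instance}\label{sec:instance}

\begin{theorem}\label{th:sim}
For every $p\ge1$ and $q\ge0$, the function \eqref{eq:f} has $n=O(\alpha D)$ variables and the following properties.
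\begin{enumerate}
\item[(a)] Its quadratic part is $\ell_1^2+\dots+\ell_p^2-\ell_{p+1}^2-\dots-\ell_d^2$ with independent rational linear forms $\ell_j$.
\item[(b)] We have $f(x(i))=\Phi(i)$ for all $i\in[D]^d$. The maximizers of $f$ on $[0,1]^n$ are exactly the points $x(i)$ for which $i$ maximizes $\Phi$.
\item[(c)] The forms $\ell_j$ and the affine part of $f$ can be computed with $O(\alpha D)$ arithmetic operations. Their coefficients have numerators and a common denominator of $O(\log(\alpha DF))$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
The linear map $z\mapsto K^{-1}B\T Nz$ sends $By$ to $y$, so it is surjective. Hence $x\mapsto y(x)$ is surjective, and (a) follows from \eqref{eq:K}, \eqref{eq:Psi} and \eqref{eq:f}.

The first claim of (b) follows from Observation~\ref{obs:zeros}. Now take any $x\in[0,1]^n$. Round $U$ and $V$ to nearest integer vectors $i$ and $\hat V$. Let $\Delta$ be the sum, over all counters, of the $\ell_1$-distances to the corresponding states. Since $w_j\ge2$, Observation~\ref{obs:counter} gives
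\begin{equation}\label{eq:growth}
\Psi(x)\ge\frac12\Delta+\frac14\|V-AU\|_2^2 .
\end{equation}
It follows that
\[
\Lambda(x)\le\sum_t\varphi_t(\hat V_t)+2F\Delta\le\sum_t\varphi_t(\hat V_t)+4F\,\Psi(x).
\]
If $\hat V=Ai$, the sum equals $\Phi(i)$. Otherwise, for some $t$,
\[
1\le|\hat V_t-a_t\T i|\le|V_t-a_t\T U|+\alpha\Delta .
\]
One of the last two terms is at least $\frac12$, so $\Psi(x)\ge1/(16\alpha)$ by \eqref{eq:growth}. In that case
\[
\sum_t\varphi_t(\hat V_t)\le\Phi(i)+2F\le\Phi(i)+32\alpha F\,\Psi(x).
\]
In both cases $\Lambda(x)\le\Phi(i)+36\alpha F\,\Psi(x)$, and therefore $f(x)\le\Phi(i)-\Psi(x)$. Together with Observation~\ref{obs:zeros}, this proves (b).

For (c), note that $N$ and $B$ have $O(m+1)=O(\alpha)$ nonzero entries, and that each box variable affects at most two coordinates of $z$. Once $K^{-1}B\T N$ and $y(0)$ are known, the coefficients of each variable take $O(1)$ operations. All magnitudes are bounded by $(\alpha DF)^{O(1)}$, and all denominators divide a fixed power of $2w_1\cdots w_d\det K$.
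\end{proof}

\section{Lower bounds}\label{sec:lower}

We now fix $p,q\ge1$, and $k$ is given by \eqref{eq:k}.

\subsection{Removing the linear term}

A linear term can be absorbed approximately by one more square; the same device is used on the simplex in \cite{CX}. Let $f(x)=x\T Qx+c\T x+c_0$ on $[0,1]^n$. Add a variable $x_0$ with bounds $1\le x_0\le1$, choose an integer $T>\|c\|_1$, and put
\begin{equation}\label{eq:fT}
f_T(x,x_0)=x\T Qx-\Bigl(Tx_0-\frac{c\T x}{2T}\Bigr)^2 .
\end{equation}
If $f$ has signature $(p,q-1)$, then $f_T$ is a quadratic form of signature $(p,q)$, since only the new square contains $x_0$. Moreover,
\begin{equation}\label{eq:fTerr}
f_T(x,1)+T^2+c_0=f(x)-\frac{(c\T x)^2}{4T^2},
\end{equation}
and the last fraction is less than $\frac14$ on the box.

Below we apply Theorem~\ref{th:sim} with signature $(p,q)$ if a linear term is allowed. If $c=0$ is required, we apply it with signature $(p,q-1)$ and pass to $f_T$. In both cases the grid has dimension $k$.

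\subsection{Counting maximizers}

\begin{theorem}\label{th:count}
For every $n>4k$, some instance of \eqref{eq:basic} with $n$ variables and signature $(p,q)$ has at least $\lfloor(n-1)/(2k)\rfloor^k$ strict local maximizers. If a linear term is allowed, these points can all be global maximizers.
\end{theorem}

\begin{proof}
Take $m=0$ and $D=\lfloor(n-1)/(2k)\rfloor$. The construction uses at most $2kD$ variables; any surplus variables are fixed at zero. By Theorem~\ref{th:sim}(b), $f$ has exactly $D^k$ global maximizers. There are finitely many, so they are strict. This settles the case with a linear term.

For $c=0$ we show that each $x(i)$ survives the perturbation \eqref{eq:fTerr}. Here $f$ is a negative multiple of $\Psi$. The added term in \eqref{eq:Psi} is nonnegative on the whole space and vanishes at $x(i)$, so its gradient vanishes there. For the $j$th counter and its slider, the derivatives at $x(i)$ are
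\[
\frac{\partial P}{\partial u_h}=2h-1-2i_j,\qquad
\frac{\partial R}{\partial u_h}=h-i_j-\mu_j(i),\qquad
\frac{\partial R}{\partial s_l}=l-i_j .
\]
By \eqref{eq:range}, the derivative of $f$ is thus strictly positive in every variable equal to $1$ and strictly negative in every variable equal to $0$.

The other variables are the entries $s^j_{i_j}\in(0,1)$. Changing only these keeps $\Psi_0$ at zero and moves $z$ by a nonzero vector with zero $U$-part. Such a vector is not in the range of $B$. Hence $f$ is strictly concave on the face that contains $x(i)$ in its relative interior.

For large $T$, the function $f_T(\cdot,1)$ is therefore strictly concave on this face as well. It has a stationary point in the relative interior of the face, and this point tends to $x(i)$ as $T\to\infty$. The strict signs of the other derivatives persist at that point. By the second-order sufficient condition, it is a strict local maximizer. Different $i$ give different faces.
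\end{proof}

\subsection{Bounding the running time}

SETH \cite{IP} states that there is no $\delta>0$ such that, for every $\kappa$, satisfiability of $\kappa$-CNF formulas in $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$.

\begin{theorem}\label{th:seth}
Let $k\ge2$ and $\varepsilon>0$. Unless SETH fails, the optimal value of \eqref{eq:basic} with signature $(p,q)$ cannot be computed in time $O(n^{k-\varepsilon})$, even for integer data of $O(\log n)$ bits. If $k\ge3$, this also holds when $Q$ is given entry by entry.
\end{theorem}

\begin{proof}
Fix $\kappa$ and take a $\kappa$-CNF formula in $\nu$ variables, with $\nu$ large. We may assume that its clauses are nonempty and distinct, so there are $m=\nu^{O(\kappa)}$ of them.

Put $b=\lceil2\log_2\nu\rceil$ and $g=\lceil\nu/(kb)\rceil$. Split the variables into $kg$ blocks of at most $b$ variables, and assign $g$ blocks to each of the $k$ grid coordinates. Let $j(\beta)$ be the coordinate of block $\beta$. Give the blocks distinct primes $\pi_\beta\in(2^b,2^{b+1})$; there are enough of them by the prime number theorem. Set
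\[
D=2^{(b+1)g}=2^{\nu/k+o(\nu)} .
\]
A point $i\in[D]^k$ defines a truth assignment: the variables of block $\beta$ receive the lowest binary digits of $i_{j(\beta)}\bmod\pi_\beta$. The primes of one coordinate have product at most $D$. By the Chinese remainder theorem, every assignment arises from some $i$.

Consider the $t$th clause. It meets at most $\kappa$ blocks, and the product $M_t$ of their primes is $\nu^{O(\kappa)}$. Choose $a_t\in\{0,\dots,M_t-1\}^k$ so that, for each of these blocks $\beta$,
\[
a_{tj}\equiv\begin{cases}1&\text{if }j=j(\beta),\\0&\text{otherwise}\end{cases}\pmod{\pi_\beta}.
\]
Then $a_t\ne0$, and $a_t\T i\equiv i_{j(\beta)}\pmod{\pi_\beta}$ for these blocks. So the single number $a_t\T i$ determines whether the clause is satisfied. Let $\varphi_t$ be the corresponding $0/1$ function. Then $\max\Phi$ is the largest number of clauses that can be satisfied simultaneously.

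Here $\alpha$ and $F$ are $\nu^{O(\kappa)}$. Theorem~\ref{th:sim} yields, in time $2^{\nu/k+o(\nu)}$, an instance with $n=2^{\nu/k+o(\nu)}$ variables and optimal value $\max\Phi$. This value is an integer, so by \eqref{eq:fTerr} it can also be recovered from the optimal value of $f_T$ with $T=\lfloor\|c\|_1\rfloor+1$. We drop the constant term and multiply by the square of a common denominator. The data then become integers of $O(\log n)$ bits.

We may assume $\varepsilon\le1$, so that $1\le k-\varepsilon$. An $O(n^{k-\varepsilon})$ algorithm now decides satisfiability in total time $2^{(1-\varepsilon/k)\nu+o(\nu)}$ for every $\kappa$, which contradicts SETH. If $k\ge3$, then $2\le k-\varepsilon$, so there is also time to write out $Q$.
\end{proof}

A weaker assumption than SETH already forces the exponent to depend on $q$.

\begin{corollary}\label{cor:w1}
For $p=1$, deciding whether the optimal value of \eqref{eq:basic} reaches a given number is W[1]-hard with parameter $q$.
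\end{corollary}

\begin{proof}
We reduce from the problem of finding a clique of size $d=q+1$ in a graph on $[\nu]$, which is W[1]-hard \cite{DF}. Give vertex $v$ the label $v+2\nu v^2\le D:=3\nu^3$. The sum of the labels of $v$ and $v'$ determines $v+v'$ and $v^2+v'^2$, and hence the multiset $\{v,v'\}$.

Let $\Phi(i)$ count the coordinates $i_j$ that are labels, together with the pairs $j<l$ for which $i_j+i_l$ is the label sum of an edge. This function has the form \eqref{eq:grid}. It attains the value $d+\binom d2$ if and only if the clique exists. Theorem~\ref{th:sim} converts it in time polynomial in $\nu$, up to a computable factor depending on $d$.
\end{proof}

\section{A matching algorithm}\label{sec:alg}

The method of \cite{HCR} solves a linear program for each face of a zonotope. We use the tiles of a regular zonotopal tiling instead (see \cite{Zie} for such tilings), because each tile comes from a face of $C$ with only $k$ free variables. A related enumeration of small column sets is used in the positive semidefinite case by Karystinos and Liavas \cite{KL}.

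Let $H\in\Q^{k\times n}$ have rank $k$ and columns $h_l$, and let $b\in\Q^n$. Put $b_l(\tau)=b_l+\tau^l$. Call $J\subseteq[n]$ a \emph{basis} if it indexes $k$ independent columns, and let $\lambda_J(\tau)$ solve the system $h_l\T\lambda=b_l(\tau)$, $l\in J$. For $l\notin J$, the reduced cost
\[
b_l(\tau)-h_l\T\lambda_J(\tau)
\]
is a polynomial in $\tau$ with at most $k+2$ monomials, one of which is $\tau^l$. So it has a constant nonzero sign for small $\tau>0$. Let $C_J$ be the face of $C$ on which, for each $l\notin J$, we have $x_l=\ox_l$ if this sign is positive and $x_l=\ux_l$ if it is negative.

\begin{observation}\label{obs:tiles}
For every $x^*\in C$, the linear program $\max\{b\T x\mid x\in C,\ Hx=Hx^*\}$ has an optimal solution in some $C_J$.
\end{observation}

\begin{proof}
Replace $b$ by $b(\tau)$ with $\tau>0$ small. The dual program minimizes
\[
\lambda\T Hx^*+\sum_l\ \max_{\ux_l\le x_l\le\ox_l}\bigl(b_l(\tau)-h_l\T\lambda\bigr)x_l
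\]
over $\lambda\in\R^k$. This function is affine on the closed cells of the arrangement of hyperplanes $h_l\T\lambda=b_l(\tau)$. The cells are pointed, since $H$ has rank $k$. Hence the minimum is attained at a vertex $\lambda_J(\tau)$. By complementary slackness, the primal optima lie in $C_J$. Now let $\tau\to0$ along a sequence with constant $J$, and take a limit point of the optima.
\end{proof}

\begin{theorem}\label{th:alg}
Problem \eqref{eq:basic} has at most $2\cdot3^k\binom nk$ strict local maximizers. It can be solved with $O(n^k\log n)$ arithmetic operations and comparisons, storing $O(n)$ numbers of polynomial bit-size.
\end{theorem}

\begin{proof}
If a linear term is allowed, take $H=G$ and $b=c$. If $c=0$, first make $W$ diagonal with $W_{11}>0$ by a rational change of coordinates. Then let $H$ consist of the last $d-1$ rows of $G$, and use two vectors $b$, namely the first row of $G$ and its negative.

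Let $x^*\in C$; if $c=0$, choose the vector $b$ with $b\T x^*\ge0$. On the set $Hx=Hx^*$, the function $f$ equals a constant plus $b\T x$ in the first case, and a constant plus $W_{11}(b\T x)^2$ in the second. So $f$ does not decrease along the segment from $x^*$ to the point $x'\in C_J$ given by Observation~\ref{obs:tiles}. If $x^*$ is a global maximizer, then so is $x'$. If $x^*$ is a strict local maximizer, then $x'=x^*$.

There are at most $2\binom nk$ faces $C_J$, and each has at most $3^k$ nonempty faces. The relative interior of a face contains at most one strict local maximizer, because $f$ is constant on the line through two stationary points. This proves the first claim.

It remains to maximize $f$ on all the faces $C_J$. Let $g_l$ be the columns of $G$. The restriction of $f$ to $C_J$ is determined by the $k$ free columns and by the sums
\begin{equation}\label{eq:sums}
\sum_{l\notin J}g_lx_l,\qquad\sum_{l\notin J}c_lx_l .
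\end{equation}
Given these sums, $O(1)$ operations suffice. We evaluate $f$ at the vertices of $C_J$, and at the stationary point of every other face for which this point is unique and feasible. To see that this is enough, take a maximizer in a face of least dimension. The Hessian on that face is nonsingular, since otherwise $f$ would be constant along a line leading to a smaller face.

To obtain the sums, process each set $I$ of $k-1$ independent columns in turn. The points $\lambda_J(\tau)$ with $J\supset I$ lie on the line $h_l\T\lambda=b_l(\tau)$, $l\in I$. They are distinct, because the reduced costs are nonzero. Sort them along the line for small $\tau$. A comparison inspects a polynomial with $O(1)$ monomials, so this takes $O(n\log n)$ operations. Compute \eqref{eq:sums} directly for the first basis. From one basis to the next, only the leaving and the entering variable change their status, so the sums are updated with $O(1)$ operations.

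There are $O(n^{k-1})$ sets $I$, and the memory is reused between them. We keep only the best candidate, described by $J$, the choice of $b$ and its $k$ free coordinates, and we rebuild the full vector at the end. Every number is obtained from input entries and the sums \eqref{eq:sums} by $O(1)$ operations, so its bit-size is polynomial.
\end{proof}

We return to the rank of a possibly nonsymmetric matrix, which is the parameter of \cite{HCR}.

\begin{corollary}\label{cor:rank}
Fix $r\ge2$, and let $Q$ be a rational matrix of rank at most $r$, given entry by entry. Then \eqref{eq:basic} can be solved with $O(n^{2r}\log n)$ operations, and with $O(n^{2r-1}\log n)$ operations if $c=0$. Unless SETH fails, neither exponent can be lowered.
\end{corollary}

\begin{proof}
The form vanishes on the kernel of $Q$, so $p,q\le r$. If the form is indefinite, apply Theorem~\ref{th:alg}. If it is semidefinite, then $d\le r$, and we use the version of the algorithm with $k=d$, which needs no assumption on the signs. (The case $d=0$ is trivial.)

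For the lower bounds, apply Theorem~\ref{th:seth} with $p=q=r$. By Theorem~\ref{th:sim}(a) and \eqref{eq:fT}, the quadratic part of the hard instances is
\[
\sum_{j=1}^r(\ell_j^2-\ell_{r+j}^2)=\sum_{j=1}^r(\ell_j-\ell_{r+j})(\ell_j+\ell_{r+j})
\]
with known rational linear forms $\ell_j$. The right-hand side provides a rational matrix of rank $r$.
\end{proof}

\section{Concluding remarks}

For indefinite forms, the worst-case order of the number of strict local maximizers depends on the signature only through $p+q$. Under SETH, so does the optimal exponent. In particular, replacing a symmetric matrix by a nonsymmetric one of half the rank gains nothing in the worst case.

For $p=1$ and $c=0$, our instances use a box that avoids the origin. Some such feature is necessary, since on the unit cube this case is polynomially solvable for unbounded $q$ \cite{CX}. For $p\ge2$, however, Theorem~\ref{th:seth} holds with $c=0$ on the unit cube too. Start from the signature $(p-1,q)$ and, in place of \eqref{eq:fT}, add the square $(Tx_0+c\T x/(2T))^2$ with $x_0\in[0,1]$. The objective is convex in $x_0$ and larger at $x_0=1$ than at $x_0=0$, and \eqref{eq:fTerr} holds with the signs of $T^2$ and of the last fraction reversed.

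For $p=1$, the coefficients of our hard instances have $O(\log n)$ bits, but their magnitude is a power of $n$ that grows with $q$. We do not know whether concave directions remain as expensive when the integer coefficients are bounded by one fixed power of $n$.

\end{document}
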